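\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\W}{\mathcal W}
\newcommand{\Hh}{\mathscr H}
\newcommand{\Tau}{\mathcal P}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
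\newcommand{\wh}{\widehat}
\newcommand{\oP}{\overline\Phi}

\title{Sharp Lower Bounds for the Critical Value\\ of Riemannian Confidence Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how small the critical value of a studentized simultaneous
confidence tube for a tangent vector field can be. The estimator may be any
linear smoother that depends continuously on location. We first show that the
maximal standardized Gaussian error is stochastically at least $\chi_N$, where
$N$ is the dimension of the manifold if it is parallelizable and its least
Euclidean immersion dimension otherwise. This bound is attained. We then
restrict the standardized weights to have spatial spread at most $s$, and find
the least critical value up to $o\{(\log(1/s))^{-1/2}\}$. It is the Gumbel
cutoff of Chang, Jiang and Hu with their kernel constant replaced by $1/8$, and
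truncated Gaussian kernels approach it. The lower bound allows matrix-valued
weights and needs no differentiability, stationarity or compact support. In
particular, no other continuous choice of weights or transport improves the
first two terms of their centering. Examples show that continuity and
studentization are both needed.
\end{abstract}

\section{Introduction}

Wind velocities on the globe and angular velocities of a rigid body are tangent
vectors attached to points of a curved space. An estimate of the mean velocity
field can be reported with a covariance ellipsoid at each location. If these
ellipsoids are to contain the whole field at once, they must be enlarged by a
common factor. That factor, the critical value, depends on the estimator.

We work in the model of \citet{chang2026}. On a closed Riemannian manifold $\M$
of dimension $d$, the observations satisfy
\begin{equation}\label{EQ:Model}
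 Y_i=V(X_i)+\eta_i\in T_{X_i}\M,\qquad i=1,\ldots,n,
\end{equation}
with independent centered errors of covariance $\Sigma(X_i)$. Those authors
average parallel-transported responses with a radial kernel $K$ at bandwidth
$h$. Their asymptotic critical value at level $1-\alpha$ is
$\beta_h(c_K)+q_{1-\alpha}/a_h$, where $c_K$ is a kernel constant,
$q_{1-\alpha}=-\log\{-\log(1-\alpha)\}$, $a_h=\sqrt{2d\log(1/h)}$ and
\begin{equation}\label{EQ:Beta}
 \beta_h(c)=a_h+\frac{(d-1)\log\log(1/h)+\log C_{\rm vec}(c)}{a_h},
 \qquad
 C_{\rm vec}(c)=\frac{2^{d/2}d^{d-1}}{\pi^{d/2}\Gamma(d/2)}\,c^{d/2}\Vol(\M).
\end{equation}
One might try to lower this value by using another transport, by mixing the
components of the response, or by letting the weights vary irregularly with
location. Our objective is to find the least critical value over all such
choices, first without any restriction on resolution and then at a prescribed
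small resolution.

Work on simultaneous bands usually calibrates a given estimator. The projection
method of \citet{scheffe1953} and the tube formulas of \citet{naiman1986} and
\citet{sunloader1994} give upper bounds or approximations to its critical
value. Gumbel limits go back to \citet{bickel1973}, and \citet{qiao2021}
obtains them for locally stationary chi fields on manifolds. These asymptotic
formulas require a local expansion of the covariance, so they do not hold
uniformly over estimators. Minimax bounds, such as the sup-norm constant of
\citet{korostelev1993} or the rates of \citet{dassnasel2026} for transported
means, concern the leading order of the estimation error. They do not resolve
the lower-order terms in \eqref{EQ:Beta}.

A separate literature bounds Gaussian suprema from below. Sudakov minoration
and the comparison inequality of \citet{slepian1962}, applied to well-separated
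locations, account for the leading term of \eqref{EQ:Beta} but miss the
coefficient of $\log\log(1/h)$. If a subset of the sphere meets every subspace
of codimension $m$, the theorem of \citet{gordon1988} bounds its expected
Gaussian supremum below by $\E\chi_m$. The waist theorem of \citet{gromov2003},
in the form of \citet[Theorem~4.1]{akopyan2020}, gives stochastic domination of
$\chi_{m+1}$ for zero sets of odd maps $S^{k-1}\to\R^{k-1-m}$. We need that
conclusion under Gordon's hypothesis. We also use the Wills functional, which
\citet{vitale1996} connected with Gaussian processes and for which
\citet{mourtada2023} proved a contraction principle.

The problem has two obstacles. A continuous field can be almost constant on
large regions and change abruptly between them, so there is no covariance
expansion to integrate. Moreover, matrix-valued weights can trade variation in
location against variation in direction. The contributions of the base and of
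the fibre therefore cannot be bounded separately in the original coordinates.

We replace the covariance expansion by a topological argument. An identity for
planar Gaussian projections converts an intersection property of the set of
weights into a chi lower bound. This identifies the unrestricted optimum with
the immersion dimension (Theorem~\ref{THM:Immersion}). To separate base from
fibre, we sort the standardized weights by their barycentres. Each level set of
the barycentre contributes at least as much as a round sphere $S^{d-1}$, and
the spread limits how quickly the barycentre can move. Together these facts
give the least Gumbel centering, including its constant
(Theorem~\ref{THM:Gumbel}), which is our main result.

Section~\ref{SEC:Setup} defines the class of estimators.
Section~\ref{SEC:Finite} gives the finite-sample bound, and
Section~\ref{SEC:Small} treats small spread. Section~\ref{SEC:Examples}
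contains examples. All proofs are in the supplementary material at the end of
the paper.

\section{Methodology}\label{SEC:Setup}

We first describe an estimator by its standardized weights and then define its
spread.

Throughout, $\M$ is a smooth, compact, connected Riemannian manifold without
boundary, of dimension $d\ge2$. Its geodesic distance is $\rho$, and
$\Tau_{x\to q}$ is parallel transport along a short geodesic. We write $\phi$
and $\oP$ for the standard normal density and upper tail, $g$ for a standard
Gaussian vector, and $\chi_m$ for the norm of such a vector in $\R^m$.

Let $\nu$ be any finite Borel measure on $\M$. Let $\Hh=L^2(\M,T\M,\nu)$ be the
space of square-integrable tangent fields, and let $\G$ be an isonormal process
on $\Hh$. A \emph{feature field} is a map $F$ with the following two
properties.

\begin{assumption}\label{ASS:Whitened}
For each $x\in\M$, $F_x:T_x\M\to\Hh$ is a linear isometry.
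\end{assumption}

\begin{assumption}\label{ASS:Continuous}
The map $(x,v)\mapsto F_xv$ is continuous from $T\M$ to $\Hh$.
\end{assumption}

The set $T_F=\{F_xv:x\in\M,\ \norm v_x=1\}$ is a compact symmetric subset of
the unit sphere of $\Hh$. Define the maximum and the critical value by
\[
 M_F=\sup_{t\in T_F}\G(t),\qquad
 c_{1-\alpha}(F)=\inf\{u:\Pp(M_F\le u)\ge1-\alpha\},
\]
where the supremum is taken over a countable dense subset. The \emph{spread}
$\sigma(F)$ is given by
\begin{equation}\label{EQ:Spread}
 \sigma(F)^2=\frac1d\sup_{x\in\M,\ \norm v_x=1}
 \int_\M\rho(x,q)^2\,\norm{(F_xv)(q)}_q^2\dd\nu(q).
\end{equation}
The probability measure $\norm{(F_xv)(q)}_q^2\dd\nu(q)$ records where the
variance of the estimate at $x$ in direction $v$ comes from. Thus $\sigma(F)$
is a root-mean-square bandwidth per coordinate. It is a variance-normalized
form of the resolution measure of \citet{backus1968}. Suprema and infima over
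$F$ below also range over $\nu$.

Every continuous linear smoother with nonsingular covariance has a feature
field. Condition on distinct design points, and let
\[
 \wh V(x)=\sum_{i=1}^nA_i(x)Y_i,\qquad
 C(x)=\sum_{i=1}^nA_i(x)\Sigma(X_i)A_i(x)^*.
\]
Here the linear maps $A_i(x):T_{X_i}\M\to T_x\M$ are continuous in $x$ and may
depend on the design in any way. If $C(x)$ is positive definite for all $x$,
take $\nu$ to be counting measure on the design and set
\begin{equation}\label{EQ:SmootherFeature}
 (F_xv)(X_i)=\Sigma(X_i)^{1/2}A_i(x)^*C(x)^{-1/2}v.
\end{equation}

\begin{lemma}\label{LEM:Coverage}
Suppose that the errors in \eqref{EQ:Model} are Gaussian given the design. For
every continuous $V$ and every $u\ge0$,
\[
 \Pp\Big[\sup_{x\in\M}\norm{C(x)^{-1/2}\{\wh V(x)-V(x)\}}_x\le u
 \ \Big|\ X_1,\ldots,X_n\Big]\le\Pp(M_F\le u),
\]
with equality when $\wh V$ is conditionally unbiased.
\end{lemma}

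Hence a studentized tube with conditional coverage $1-\alpha$ at even one field
$V$ must use a cutoff of at least $c_{1-\alpha}(F)$.

The Gaussian reference field of \citet{chang2026} is a second example. Call
$K:\R^d\to[0,\infty)$ \emph{admissible} if it is radial, $C^4$, supported in
the closed unit ball and of integral one. Put
\[
 R(K)=\int K^2,\qquad c_K=\frac{\int(\partial_1K)^2}{2R(K)},\qquad
 \tau_K^2=\frac{\int w_1^2K(w)^2\dd w}{R(K)}.
\]
Let the design density $p$ be positive and $C^3$, let $\Sigma$ be positive
definite and $C^3$, and take $\dd\nu=p\dd\Vol$. With $\Theta_x$ the volume
density in normal coordinates at $x$, their features are
\begin{equation}\label{EQ:KernelFeature}
 (F_{h,x}v)(q)=h^{-d/2}\Theta_x(q)^{-1}K(h^{-1}\log_xq)\,
 \Sigma(q)^{1/2}\Tau_{x\to q}C_h(x)^{-1/2}v
\end{equation}
for $\rho(x,q)\le h$, and zero otherwise. The positive operator
$C_h(x)=p(x)R(K)\Sigma(x)+O(h^2)$ makes $F_{h,x}$ an isometry. Their
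Theorem~4.1 states that, for each $z\in\R$,
\begin{equation}\label{EQ:Source}
 \Pp\{M_{F_h}\le\beta_h(c_K)+z/a_h\}\longrightarrow\exp(-e^{-z})
 \qquad(h\downarrow0).
\end{equation}
Our lower bounds do not use \eqref{EQ:Source}. It serves only to show that they
are attained.

\section{Finite-sample theory}\label{SEC:Finite}

A single location gives $M_F$ the stochastic lower bound $\chi_d$. We show that
the absence of a global frame forces a larger maximum, and we find the exact
amount.

For a nonempty compact $T\subset S^{k-1}$, write $M_T=\max_{t\in T}\inner gt$.
When $T$ is a great sphere, cutting it with a random hyperplane removes one
degree of freedom from $M_T^2$. The same holds for every symmetric $T$ if the
cut is applied to its convex hull.

\begin{lemma}\label{LEM:Slice}
Let $T\subset S^{k-1}$ be nonempty, compact and symmetric. Let $g,g'\in\R^k$ and
$\xi\in\R$ be independent standard Gaussians, and put
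\[
 R_T=\max\{\inner gt:t\in\conv T,\ \inner{g'}t=0\}.
\]
Then $M_T^2$ and $R_T^2+\xi^2$ have the same distribution.
\end{lemma}

The proof computes the Gaussian measure of a random convex polygon in two ways.
For polygons spanned by independent Gaussian points, a closely related formula
is \citet[Theorem~1.21]{kabluchko2020}, derived there from the conic Crofton
formula. Since $R_T$ is at least the maximum over $T\cap(g')^\perp$, the lemma
can be iterated for as long as the cuts are nonempty.

\begin{proposition}\label{PROP:Chi}
Let $T\subset S^{k-1}$ be compact and symmetric, and let $m\ge0$. If $T$ meets
the kernel of every linear map $\R^k\to\R^m$, then
$\Pp(M_T\le u)\le\Pp(\chi_{m+1}\le u)$ for all $u$.
\end{proposition}

Let $N(\M)$ be the least $N$ for which some continuous map $T\M\to\R^N$ is
linear and injective on every tangent space. Then $N(\M)=d$ exactly when $\M$
is parallelizable. For $N>d$, such a map exists if and only if $\M$ can be
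immersed in $\R^N$ \citep{hirsch1959}. If $\M$ is not parallelizable, $N(\M)$
is therefore its least immersion dimension. By definition, the composition of a
feature field with a continuous linear map into $\R^{N(\M)-1}$ vanishes on some
unit tangent vector. This is the hypothesis of Proposition~\ref{PROP:Chi}.

\begin{theorem}[Immersion dimension]\label{THM:Immersion}
Under Assumptions~\ref{ASS:Whitened}--\ref{ASS:Continuous},
\[
 \Pp(M_F\le u)\le\Pp\{\chi_{N(\M)}\le u\}\qquad\text{for all }u,
\]
and some feature field gives equality for all $u$. Consequently
$\min_Fc_{1-\alpha}(F)$ is the $(1-\alpha)$ quantile of $\chi_{N(\M)}$.
\end{theorem}

The optimum does not depend on the Riemannian metric. It is attained by
Scheff\'e's tube in a linear model $V(x)=J_x^*\vartheta$, where
$J:T\M\to\R^{N(\M)}$ is fibrewise injective and $\vartheta$ is estimated by
generalized least squares.

\section{Simultaneous inference at small spread}\label{SEC:Small}

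Nonparametric estimation requires a spread that tends to zero. We treat this
case in three steps: bound an exponential moment of the maximum over one small
cell, convert exponential moments into tail probabilities, and combine the
cells.

\subsection{Barycentres and the bound on one cell}

The Wills functional of a compact set $E\subset\R^k$ is
\begin{equation}\label{EQ:Wills}
 \W(E)=(2\pi)^{-k/2}\int_{\R^k}e^{-\dist(z,E)^2/2}\dd z
 =\E\exp\Big[\max_{t\in E}\{\inner gt-\norm t^2/2\}\Big],
\end{equation}
with $\W(\emptyset)=0$. It does not depend on the ambient dimension, and
$\W(\lambda T)=\E e^{\lambda M_T-\lambda^2/2}$ when $T\subset S^{k-1}$. By
\citet[Theorem~4.1]{mourtada2023},
\begin{equation}\label{EQ:Contraction}
 \W\{f(E)\}\le\W(E)\qquad\text{for every $1$-Lipschitz }f:E\to\R^{k'}.
\end{equation}

Consider a cell whose coordinates, in units of the spread, fill the cube
$Q=[0,D]^d$, where $D>2\sqrt d$. It is described by a Borel coordinate map
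$\psi:\M\to Q$ and a continuous map $t(x,v)$ from $Q\times S^{d-1}$ to the unit
sphere of a finite-dimensional subspace of $\Hh$, such that
\begin{equation}\label{EQ:Cell}
 t(x,-v)=-t(x,v),\qquad
 \int_\M\norm{\psi(q)-x}^2\,\norm{t(x,v)(q)}_q^2\dd\nu(q)\le d.
\end{equation}
Let $T$ be the image of this map. Define the barycentre and its level sets by
\[
 b(t)=\int_\M\psi(q)\norm{t(q)}_q^2\dd\nu(q),\qquad
 T^y=\{t\in T:b(t)=y\}.
\]
The idea of bounding the size of a subset of an $L^2$ sphere through a
barycentre map comes from \citet{besson1995}. A level set may mix features from
many locations and need not be a manifold. It still has the intersection
property of a single fibre.

\begin{lemma}\label{LEM:Level}
Under \eqref{EQ:Cell}, for every $y\in(\sqrt d,D-\sqrt d)^d$, the set $T^y$
meets the kernel of every linear map from the span of $T$ to $\R^{d-1}$.
\end{lemma}

By Proposition~\ref{PROP:Chi}, the maximum over each such level set dominates
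$\chi_d$. The bound in \eqref{EQ:Cell} also limits the Jacobian of $b$ on the
unit sphere to $2^d$ at the points of $T$. For a smooth $T$, this would allow
us to bound its volume by the coarea formula. Volume does not bound the maximum
from below uniformly in $T$, so we prove an asymptotic coarea inequality for
$\W$ itself. Put
\[
 \kappa_d=2^{-d}(2\pi)^{-(2d-1)/2}\Vol(S^{d-1}).
\]

\begin{proposition}\label{PROP:Cell}
Under \eqref{EQ:Cell}, as $\lambda\to\infty$,
\[
 \W(\lambda T)\ge\{1-o(1)\}\,\kappa_d\,(D-2\sqrt d)^d\,\lambda^{2d-1},
\]
where the $o(1)$ term depends only on $\lambda$, $D$ and $d$.
\end{proposition}

The uniformity is essential, because a competing estimator may become rougher
as the threshold grows.

\subsection{The least Gumbel centering}

An exponential moment could in principle be large because of values far above
the threshold. Gaussian isoperimetry excludes this in the range that we need.

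\begin{lemma}\label{LEM:Tail}
Fix $m>0$. As $u\to\infty$, uniformly over $k$ and nonempty compact
$T\subset S^{k-1}$,
\[
 \Pp(M_T>u)\ge\{1-o(1)\}\min\{\W(uT),u^m\}\,\oP(u).
\]
\end{lemma}

Adding the cell bounds over $\M$ at spread $s$ leads to the intensity
\begin{equation}\label{EQ:Intensity}
 \Lambda(s,u)=\kappa_d\Vol(\M)\,s^{-d}u^{2d-1}\oP(u).
\end{equation}
Since $\kappa_d(2\pi)^{-1/2}(2d)^{d-1}\Vol(\M)=C_{\rm vec}(1/8)$, we have
$\Lambda\{s,\beta_s(1/8)+z/a_s\}\to e^{-z}$. The cells need not be independent,
since the weights may have full support. However, the spread forces
correlations to decay at least like the reciprocal of distance. This suffices
to compare groups of cells with independent copies.

\begin{theorem}[Least Gumbel centering]\label{THM:Gumbel}
Let $F$ range over all feature fields. For every $z\in\R$, as $s\downarrow0$,
\[
 \sup_{\sigma(F)\le s}\Pp\{M_F\le\beta_s(1/8)+z/a_s\}
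 \longrightarrow\exp(-e^{-z}).
\]
Consequently, for every $\alpha\in(0,1)$,
\[
 \inf_{\sigma(F)\le s}c_{1-\alpha}(F)
 =\beta_s(1/8)+\frac{q_{1-\alpha}+o(1)}{a_s}.
\]
\end{theorem}

By Lemma~\ref{LEM:Coverage}, under Gaussian errors the lower bound holds
uniformly over sample sizes, designs and regression fields. It persists when
$C$ is replaced by an estimate with uniform relative error
$o_\Pp(a_s^{-2})$, because this moves a cutoff of order $a_s$ by
$o_\Pp(a_s^{-1})$.

\subsection{Consequences for kernel tubes}

For fixed $\tau,c,c'>0$, definition \eqref{EQ:Beta} gives
\begin{equation}\label{EQ:Scaling}
 a_h\{\beta_h(c)-\beta_{\tau h}(c')\}\longrightarrow
 \frac d2\log\frac{c\,\tau^2}{c'}.
\end{equation}
A smoother that uses only observations within distance $h$ has spread at most
$h/\sqrt d$. Theorem~\ref{THM:Gumbel} therefore gives, uniformly over such
smoothers,
\[
 c_{1-\alpha}(F)\ge\beta_h(d/8)+\{q_{1-\alpha}-o(1)\}/a_h.
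\]
Neither the leading term of \eqref{EQ:Beta} nor the coefficient $d-1$ can be
lowered. At equal spread, the possible gain in the constant is known exactly.

\begin{proposition}\label{PROP:Kernel}
For an admissible kernel, $\sigma(F_h)/h\to\tau_K$ and
\[
 a_h\Big\{c_{1-\alpha}(F_h)-\inf_{\sigma(F)\le\sigma(F_h)}c_{1-\alpha}(F)\Big\}
 \longrightarrow\frac d2\log(8c_K\tau_K^2).
\]
The infimum of $8c_K\tau_K^2$ over admissible kernels is one.
\end{proposition}

The inequality $8c_K\tau_K^2\ge1$ is Heisenberg's uncertainty principle for
$K$. Theorem~\ref{THM:Gumbel} extends it from a fixed convolution kernel to all
continuous matrix-valued smoothers.

\section{Examples}\label{SEC:Examples}

We evaluate both bounds for the geometries and the kernel of
\citet{chang2026}, and then examine the two assumptions.

Tori, $S^3$ and $SO(3)$ are parallelizable. The spheres $S^2$ and $S^4$ are
hypersurfaces and are not parallelizable. For $d$ a power of two,
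$N(\R P^d)=2d-1$ \citep[Section~4]{milnor1974}. Table~\ref{TAB:N} lists the
resulting optima. The sphere $S^2$ needs one more degree of freedom than the
torus $\mathbb T^2$, whatever their metrics.

\begin{table}[ht]
\centering
\caption{Least critical values at level $0.95$ without a restriction on
spread.}\label{TAB:N}
\begin{tabular}{lcccccc}
\toprule
 & $\mathbb T^2$ & $S^2$ & $S^3,\ \mathbb T^3,\ SO(3)$ & $\mathbb T^4$ & $S^4$ & $\R P^4$\\
\midrule
$d$ & 2 & 2 & 3 & 4 & 4 & 4\\
$N(\M)$ & 2 & 3 & 3 & 4 & 5 & 7\\
$\min_Fc_{0.95}(F)$ & 2.448 & 2.795 & 2.795 & 3.080 & 3.327 & 3.751\\
\bottomrule
\end{tabular}
\end{table}

For their kernel $K(w)\propto(1-\norm w^2)_+^5$, beta integrals give
\[
 \tau_K^2=\frac1{d+22},\qquad c_K=\frac{5(d+20)}{36},\qquad
 8c_K\tau_K^2=\frac{10(d+20)}{9(d+22)}.
\]
The limit in Proposition~\ref{PROP:Kernel} is $0.018$ for $d=2$ and $0.033$ for
$d=3$. On the same scale, $q_{0.95}=2.970$. Their cutoff is thus asymptotically
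very close to the best possible at its spread.

The next result shows that the coefficient of $\log\log(1/s)$ falls by at least
$d/2$ when either assumption is relaxed.

\begin{proposition}\label{PROP:Counter}
For small $s$, there are two families of linear maps $F_x:T_x\M\to\Hh$, with
$F_xv$ supported within distance $s$ of $x$, for which
\[
 c_{1-\alpha}(F)\le a_s+\frac{(d/2-1)\log\log(1/s)+O(1)}{a_s}.
\]
The first satisfies Assumption~\ref{ASS:Whitened} and is piecewise continuous.
The second satisfies Assumption~\ref{ASS:Continuous} and
$c\norm v_x\le\norm{F_xv}\le\norm v_x$, with $c>0$ independent of $s$.
\end{proposition}

\section*{Concluding remarks}

The least critical value of a continuous studentized tube is set by the
immersion dimension when resolution is free. At small spread it is set by
dimension and volume, and parallel transport with a nearly Gaussian kernel is
asymptotically optimal.

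These results concern the critical value for linear estimators, under Gaussian
errors or a Gaussian reference law. They are not minimax bounds on tube width,
which also depends on variance and bias. When the radius of support is fixed in
place of the spread, we determine the first two terms of the least centering
but only bound its constant.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary material}

\subsection{Reductions}

We use the inequality of \citet{anderson1955}: translating a centered Gaussian
vector cannot increase the probability of a symmetric convex set. It extends to
countably many coordinates by monotone limits.

\begin{proof}[Proof of Lemma~\ref{LEM:Coverage}]
Write $\eta_i=\Sigma(X_i)^{1/2}g_i$, where $g=(g_i)$ is standard Gaussian in
$\Hh$. By \eqref{EQ:SmootherFeature},
$\inner v{C(x)^{-1/2}\{\wh V(x)-V(x)\}}_x$ equals $\inner g{F_xv}$ plus a
deterministic term, which vanishes in the unbiased case. Anderson's inequality
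gives the result.
\end{proof}

\begin{lemma}\label{LEM:Finite}
For every feature field $F$ and $\varepsilon>0$, there is a feature field $F'$
with values in a finite-dimensional subspace such that
$\sigma(F')\le\sigma(F)+\varepsilon$ and
$\Pp(M_F\le u)\le\Pp\{M_{F'}\le(1+\varepsilon)u\}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Let $0<\delta<1$, and let $\Pi$ project onto the span of a finite $\delta$-net
of $T_F$. Then $\norm{\Pi t-t}\le\delta$ on $T_F$, so
$F'_x=\Pi F_x(F_x^*\Pi F_x)^{-1/2}$ is a feature field. Its unit vectors at $x$
are $\Pi F_xv/\norm{\Pi F_xv}$ with $\norm v_x=1$, and these lie within
$2\delta$ of $F_xv$. Hence
$\sigma(F')\le\sigma(F)+2\delta\operatorname{diam}\M$. The processes $\G(\Pi t)$
and $\G(t-\Pi t)$ are independent. Conditioning on the second and applying
Anderson's inequality gives
\[
 \Pp(M_F\le u)\le\Pp\Big\{\sup_{t\in T_F}|\G(\Pi t)|\le u\Big\}
 \le\Pp\{M_{F'}\le u/(1-\delta)\}.
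\]
Take $\delta$ small.
\end{proof}

\subsection{Proofs for Section~\ref{SEC:Finite}}

\begin{proof}[Proof of Lemma~\ref{LEM:Slice}]
Let $P=\conv\{(\inner gt,\inner{g'}t):t\in T\}\subset\R^2$. This set is
symmetric, its law is rotation invariant, and its radial function in direction
$(1,0)$ is $R_T$. For $a>0$, let $\gamma_a$ have density
$(a/2\pi)e^{-a\norm z^2/2}$ on $\R^2$. Polar coordinates about the origin give
\[
 \E\gamma_a(\R^2\setminus P)=\E e^{-aR_T^2/2}.
\]
We claim that also
\begin{equation}\label{EQ:Sweep}
 \E\gamma_a(\R^2\setminus P)=(1+a)^{1/2}\,\E e^{-aM_T^2/2}.
\end{equation}
Since $\E e^{-a\xi^2/2}=(1+a)^{-1/2}$, the lemma then follows from uniqueness
of Laplace transforms.

Suppose first that $T$ is finite. Put $e_\omega=(\cos\omega,\sin\omega)$ and
$e'_\omega=(-\sin\omega,\cos\omega)$. Let $z(\omega)$ be the vertex of $P$ that
maximizes $\inner\cdot{e_\omega}$, which is unique for all but finitely many
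$\omega\in[0,2\pi)$. Prolong every edge of $P$ beyond its counterclockwise
endpoint. These rays divide $\R^2\setminus P$ into one sector at each vertex.
The sector at $z$ is swept by the rays $\{z+\ell e'_\omega:\ell>0\}$ with
$z(\omega)=z$. If $P$ is a segment, the sectors are two half-planes. (This is
the tangent sweep of Mamikon's theorem.) Polar coordinates in each sector give
\[
 \gamma_a(\R^2\setminus P)=\frac a{2\pi}\int_0^{2\pi}\!\int_0^\infty
 e^{-a\norm{z(\omega)+\ell e'_\omega}^2/2}\,\ell\dd\ell\dd\omega.
\]

Fix $\omega$. The vectors $g_\omega=g\cos\omega+g'\sin\omega$ and
$g'_\omega=-g\sin\omega+g'\cos\omega$ are independent standard Gaussians. Let
$t^*\in T$ be the almost surely unique maximizer of $\inner{g_\omega}\cdot$.
The coordinates of $z(\omega)$ in the basis $(e_\omega,e'_\omega)$ are
$\inner{g_\omega}{t^*}$ and $\inner{g'_\omega}{t^*}$. The first has the law of
$M_T$. Because $\norm{t^*}=1$, the second is standard normal and independent of
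$g_\omega$. Therefore
\[
 \E\gamma_a(\R^2\setminus P)
 =\E e^{-aM_T^2/2}\cdot a\int_0^\infty\ell\,\E e^{-a(\xi+\ell)^2/2}\dd\ell.
\]
Substituting $\E e^{-a(\xi+\ell)^2/2}=(1+a)^{-1/2}e^{-a\ell^2/\{2(1+a)\}}$
proves \eqref{EQ:Sweep}.

For general $T$, take increasing finite symmetric subsets with dense union.
Their maxima increase to $M_T$. The union of their polygons is convex with
closure $P$, so it differs from $P$ by a null set. Both sides of
\eqref{EQ:Sweep} therefore pass to the limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Chi}]
For $m=0$, the set $T$ contains a pair $\pm t$, and $M_T\ge|\inner gt|$. Let
$m\ge1$ and assume the result for $m-1$. For every value of $g'$, the compact
symmetric set $T\cap(g')^\perp$ meets the kernel of every linear map into
$\R^{m-1}$. Conditionally on $g'$, the variable
$R_T\ge M_{T\cap(g')^\perp}$ thus dominates $\chi_m$ stochastically. By
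Lemma~\ref{LEM:Slice}, $M_T^2$ dominates the sum of $\chi_m^2$ and an
independent $\xi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:Immersion}]
Write $N=N(\M)$. By Lemma~\ref{LEM:Finite} and continuity of the chi
distribution function, we may assume that $T_F$ has finite-dimensional span.
For a linear map $G$ from this span to $\R^{N-1}$, the map $G\circ F$ is not
fibrewise injective. Hence $T_F$ meets $\ker G$, and
Proposition~\ref{PROP:Chi} applies with $m=N-1$.

Conversely, let $J:T\M\to\R^N$ be continuous, fibrewise linear and fibrewise
injective. Identify $\R^N$ with a subspace of $L^2(\M,T\M,\Vol)$ and put
$F_x=J_x(J_x^*J_x)^{-1/2}$. Then $M_F\le\norm g$ with $g$ standard Gaussian in
$\R^N$, which gives the reverse inequality.
\end{proof}

\subsection{The bound on one cell}

\begin{proof}[Proof of Lemma~\ref{LEM:Level}]
By \eqref{EQ:Cell} and Jensen's inequality,
$\norm{b\{t(x,v)\}-x}\le\sqrt d$. Choose a closed ball $\mathbb B\subset Q$
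with center $y$ and radius greater than $\sqrt d$. Given a linear map $G$ into
$\R^{d-1}$, define on $\mathbb B\times S^{d-1}$
\[
 f_1(x,v)=\big(b\{t(x,v)\}-y,\ Gt(x,v)\big),\qquad
 f_0(x,v)=\big(x-y,\ (v_1,\ldots,v_{d-1})\big).
\]
In both maps, the first component is even in $v$ and the second is odd. They
are therefore sections of one vector bundle of rank $2d-1$ over the compact
$(2d-1)$-manifold $\mathbb B\times\R P^{d-1}$. For $x\in\partial\mathbb B$, the
first component of any convex combination of $f_0$ and $f_1$ is nonzero. The
section $f_0$ has exactly one zero, at $(y,\pm e_d)$, and this zero is
transversal. The intersection number with the zero section, taken modulo two,
is invariant under homotopies without boundary zeros. Hence $f_1$ has a zero.
\end{proof}

We need two elementary properties of $\W$. First, let
$E\subset\R^k\times\R^d$ be compact, with slices $E_y=\{z:(z,y)\in E\}$. Since
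$\dist\{(z,y),E\}\le\dist(z,E_y)$, Fubini's theorem gives
\begin{equation}\label{EQ:Fubini}
 \W(E)\ge(2\pi)^{-d/2}\int_{\R^d}\W(E_y)\dd y.
\end{equation}
Second, $\W$ is almost additive over separated sets.

\begin{lemma}\label{LEM:Separated}
Fix $\theta\in(0,1)$ and $m>0$. Let $E_1,\ldots,E_J\subset\R^k$ be compact sets
at mutual distance at least $\lambda^{-1/2}$, with $J\le\lambda^m$. As
$\lambda\to\infty$, uniformly in $k$ and in the sets,
\[
 \W\Big(\lambda\bigcup_jE_j\Big)\ge\{1-o(1)\}\sum_j\W(\theta\lambda E_j).
\]
\end{lemma}

\begin{proof}
Put $\ell^2=(1-\theta^2)\lambda/2$. The map that sends $\lambda t$ to
$(\theta\lambda t,\ell e_j)\in\R^k\times\R^J$ for $t\in E_j$ is $1$-Lipschitz.
By \eqref{EQ:Contraction}, it suffices to bound $\W$ of its image. Let
$\Omega_j\subset\R^J$ be the set where the $j$th coordinate is strictly
largest. The part of the integral \eqref{EQ:Wills} over $\R^k\times\Omega_j$ is
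at least
\[
 \W(\theta\lambda E_j)\,\Pp(\ell e_j+g\in\Omega_j)
 \ge\W(\theta\lambda E_j)\{1-J\,\oP(\ell/\sqrt2)\}.
\]
Sum over $j$ and note that $\lambda^m\oP(\ell/\sqrt2)\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Cell}]
Identify the span of $T$ with $\R^k$. Fix $\theta\in(0,1)$ and put
\[
 r=\lambda^{-1/4},\qquad\delta=\lambda^{-1/2},\qquad\mu=\theta^3\lambda.
\]
All error terms below depend only on $\lambda,\theta,D,d$. We may assume
$\W(\lambda T)\le\lambda^{2d}$, since otherwise the claim is immediate for
large $\lambda$.

\emph{Step 1: separated pieces.} Let $c_1,\ldots,c_J$ be a maximal subset of
$T$ with mutual distances at least $r$. Then $J\le2\lambda^{2d}$ for large
$\lambda$. Otherwise Lemma~\ref{LEM:Separated}, applied to
$\lceil2\lambda^{2d}\rceil$ singletons, would give
$\W(\lambda T)\ge\{2-o(1)\}\lambda^{2d}$.

We use the random partition of \citet{calinescu2005}. Order the centers
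uniformly at random, draw $R$ independently and uniformly from $[r,2r]$, and
set
\[
 T_j=\{t\in T:\norm{t-c_j}\le R-\delta,\ \
 \norm{t-c_i}\ge R\text{ for every $c_i$ that precedes $c_j$}\}.
\]
These sets are compact and at mutual distance at least $\delta$.

Fix $t\in T$. By maximality some center is at distance less than $R$ from $t$.
If $c_j$ is the first such center, then $t\in T_j$ unless
$\norm{t-c_j}<R<\norm{t-c_j}+\delta$. For the $i$th closest center to cause
this exception, it must come first among the $i$ closest, and $R$ must fall in
a given interval of length $\delta$. Hence
\[
 \Pp\Big(t\notin\bigcup_jT_j\Big)\le\frac\delta r\sum_{i=1}^J\frac1i=o(1).
\]
For each $z\in\R^k$, apply this to a point $t\in T^y$ for which $\mu t$ is
nearest to $z$. Integrating over $z$ in \eqref{EQ:Wills} gives, for every $y$,
\begin{equation}\label{EQ:Retained}
 \E\sum_j\W\{\mu(T_j\cap T^y)\}\ge\{1-o(1)\}\,\W(\mu T^y),
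\end{equation}
where the expectation is over the partition. The distances
$\dist\{z,\mu(T_j\cap T^y)\}$ are lower semicontinuous in $(z,y,R)$, so all
these integrands are measurable.

\emph{Step 2: straightening the barycentre.} Fix a piece $T_j$, and write
$c_j=t(x_0,v_0)$. Define the linear map $L:\R^k\to\R^d$ by
\[
 L\zeta=2\int_\M\{\psi(q)-x_0\}\,\inner{c_j(q)}{\zeta(q)}_q\dd\nu(q).
\]
The Cauchy--Schwarz inequality for each coordinate and \eqref{EQ:Cell} give
$\operatorname{tr}(LL^*)\le4d$. For unit vectors $t,t'$,
\[
 b(t)-b(t')=\int_\M(\psi-x_0)\,\inner{t+t'}{t-t'}_q\dd\nu.
\]
Since $\norm{\psi-x_0}\le D\sqrt d$ and $T_j$ lies within $2r$ of $c_j$, it
follows that
\begin{equation}\label{EQ:AlmostLinear}
 \norm{b(t)-b(t')-L(t-t')}\le4rD\sqrt d\,\norm{t-t'},\qquad t,t'\in T_j.
\end{equation}

Put $\varepsilon=4(\theta^{-2}-1)$ and $B=(LL^*+\varepsilon I)^{-1/2}$. Then
$\norm B_{\rm op}\le\varepsilon^{-1/2}$ and $\norm{BL}_{\rm op}\le1$. The
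arithmetic--geometric mean inequality gives
\[
 \det B\ge(4+\varepsilon)^{-d/2}=(\theta/2)^d.
\]
Let $S=(I-L^*B^2L)^{1/2}$, so that $\zeta\mapsto(S\zeta,BL\zeta)$ is a linear
isometry. Define $\Xi(t)=(St,Bb(t))$. By \eqref{EQ:AlmostLinear}, for large
$\lambda$,
\[
 \theta\norm{t-t'}\le\norm{\Xi(t)-\Xi(t')}\le\theta^{-1}\norm{t-t'},
 \qquad t,t'\in T_j.
\]
In particular, $\norm{St-St'}\ge\theta\norm{t-t'}$ on $T_j\cap T^y$. Applying
\eqref{EQ:Contraction}, then \eqref{EQ:Fubini}, and then
\eqref{EQ:Contraction} again, we obtain
\begin{align}
 \W(\theta\lambda T_j)&\ge\W\{\theta^2\lambda\,\Xi(T_j)\}\notag\\
 &\ge(2\pi)^{-d/2}(\theta^2\lambda)^d\det B
   \int\W\{\theta^2\lambda S(T_j\cap T^y)\}\dd y\notag\\
 &\ge\Big(\frac\mu{2\sqrt{2\pi}}\Big)^d\int\W\{\mu(T_j\cap T^y)\}\dd y.
 \label{EQ:PieceCoarea}
\end{align}

\emph{Step 3: summation.} Apply Lemma~\ref{LEM:Separated} to the pieces, insert
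\eqref{EQ:PieceCoarea}, and average over the partition using
\eqref{EQ:Retained}. This gives
\[
 \W(\lambda T)\ge\{1-o(1)\}\Big(\frac\mu{2\sqrt{2\pi}}\Big)^d
 \int\W(\mu T^y)\dd y.
\]
Each $T^y$ is compact and symmetric. For $y\in(\sqrt d,D-\sqrt d)^d$,
Lemma~\ref{LEM:Level} and Proposition~\ref{PROP:Chi} yield
\[
 \W(\mu T^y)\ge\E e^{\mu\chi_d-\mu^2/2}
 =\frac{\Vol(S^{d-1})}{(2\pi)^{(d-1)/2}}\,\E(\mu+\xi)_+^{d-1}
 \ge\Vol(S^{d-1})\Big(\frac\mu{\sqrt{2\pi}}\Big)^{d-1},
\]
where the last step is Jensen's inequality. Thus
$\W(\lambda T)\ge\{1-o(1)\}\kappa_d(D-2\sqrt d)^d(\theta^3\lambda)^{2d-1}$.
Since $\theta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{From exponential moments to tails}

\begin{proof}[Proof of Lemma~\ref{LEM:Tail}]
Put $H(w)=\Pp(M_T>w)/\oP(w)\ge1$. We first show that $H$ is nondecreasing, by a
standard argument used for example by \citet{cck2015}. Let $T$ be finite. Given
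$\inner gt=w$, the point $t$ is a maximizer exactly when
\[
 \inner{g-\inner gt\,t}{t'}\le w(1-\inner t{t'})\qquad\text{for all }t'\in T.
\]
The left sides are independent of $\inner gt$, so the conditional probability
of this event is nondecreasing in $w$. Summing over $t$ shows that the density
of $M_T$ is $\phi$ times a nondecreasing function. Hence $H$ is nondecreasing.
The property passes to compact $T$ by monotone limits.

We may assume $H(u)\le u^m$. Define $\delta\ge0$ by
$\Pp(M_T>u)=\oP(u-\delta)$. For large $u$ this probability is below $1/2$, so
$\delta<u$. Since $\phi(w)/\oP(w)\ge w$,
\[
 \log H(u)=\int_{u-\delta}^u\frac{\phi(w)}{\oP(w)}\dd w\ge u\delta-\delta^2/2.
\]
Thus $\delta\le2m(\log u)/u$ and $e^{u\delta}\le e^{\delta^2/2}H(u)$. As $M_T$
is a $1$-Lipschitz function of $g$, the Gaussian isoperimetric inequality
\citep{borell1975} gives $\Pp(M_T>w)\le\oP(w-\delta)$ for $w\ge u$.

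The function $f(w)=ue^{uw-u^2/2}\oP(w)$ is a probability density on $\R$, and
$f(w)\le(u/w)\phi(w-u)\le1$ for $w\ge u/2$. Splitting the integral at $u$ gives
\begin{align*}
 \W(uT)&=\int_\R ue^{uw-u^2/2}\,\Pp(M_T>w)\dd w\\
 &\le H(u)\int_{-\infty}^uf+e^{u\delta}\int_{u-\delta}^\infty f
 \le e^{\delta^2/2}(1+\delta)H(u).
\end{align*}
The factor in front of $H(u)$ tends to one uniformly.
\end{proof}

\subsection{Proofs of Theorem~\ref{THM:Gumbel} and Proposition~\ref{PROP:Kernel}}

\begin{proof}[Proof of Theorem~\ref{THM:Gumbel}]
Let $s\downarrow0$ and $u\to\infty$ with $\Lambda(s,u)\to e^{-z}$, so that
$u\sim a_s$. Let $F$, which may depend on $s$, have $\sigma(F)\le s$. In
Steps~1--3 we prove
\begin{equation}\label{EQ:Goal}
 \limsup\Pp(M_F\le u)\le\exp(-e^{-z}).
\end{equation}
Replacing $(s,u)$ by $(s+s^2,(1+s^2)u)$ does not change the limit of $\Lambda$.
By Lemma~\ref{LEM:Finite}, we may therefore assume that $T_F$ has
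finite-dimensional span.

For unit features $t=F_xv$ and $t'=F_{x'}v'$, the triangle and Cauchy--Schwarz
inequalities give
\begin{equation}\label{EQ:Correlation}
 \rho(x,x')\,|\inner t{t'}|
 \le\int_\M\{\rho(x,q)+\rho(x',q)\}\norm{t(q)}_q\norm{t'(q)}_q\dd\nu(q)
 \le2\sqrt d\,s.
\end{equation}
Fix $\theta\in(0,1)$ and $D>2\sqrt d$.

\emph{Step 1: charts, blocks and cells.} There are finitely many disjoint
compact sets $U_i$, each in a normal ball, and $1$-Lipschitz maps
$\psi_i:\M\to\R^d$ with the following properties. Each $\psi_i$ maps $U_i$
homeomorphically onto a closed cube $Q_i$, and
$\sum_i|Q_i|\ge\theta\Vol(\M)$.

To construct them, fix a small $\varepsilon>0$. Choose $r_0$ so that, on every
ball $B(x,2r_0)$, the map $\log_x$ is defined and both its derivative and the
volume density are bounded by $1+\varepsilon$. The map
$w\mapsto w\min\{1,2r_0/\norm w-1\}$ is $1$-Lipschitz on $\norm w\le2r_0$. It
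is the identity on $\norm w\le r_0$ and vanishes on $\norm w=2r_0$. Compose it
with $\log_x$, divide by $1+\varepsilon$, and extend by zero. The result is
$1$-Lipschitz on $\M$. By Vitali's covering theorem, finitely many disjoint
exponential images $U_i$ of centered cubes in $\{\norm w\le r_0\}$ cover all
but a fraction $\varepsilon$ of $\M$. Then
$\sum_i|Q_i|\ge(1-\varepsilon)(1+\varepsilon)^{-d-1}\Vol(\M)$, as required.

In each $Q_i$, place a grid of closed cubes of side $u^4s$ with gaps $u^3s$,
called blocks. In each block, place a grid of closed cubes of side $Ds$ with
gaps $4\sqrt d\,s$, called cells. Since $u^4s\to0$, the number of blocks and
the number of cells per block are respectively
\[
 \{1+o(1)\}\frac{\sum_i|Q_i|}{(u^4s)^d}
 \qquad\text{and}\qquad
 \{1+o(1)\}\Big(\frac{u^4}{D+4\sqrt d}\Big)^d.
\]
The feature set of a cell in $Q_i$ consists of the unit features $F_xv$ for
which $x\in U_i$ and $\psi_i(x)$ lies in the cell. For a block $\mathcal B$,
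let $T_{\mathcal B}$ be the union of the feature sets of its cells.

\emph{Step 2: one block.} Consider a cell $y_0+sQ\subset Q_i$, where
$Q=[0,D]^d$. Let $\psi$ be $(\psi_i-y_0)/s$ followed by the nearest-point
projection onto $Q$. This map is $s^{-1}$-Lipschitz. For $x\in Q$, let
$\bar x\in U_i$ satisfy $\psi_i(\bar x)=y_0+sx$, so that $\psi(\bar x)=x$. With
a continuous orthonormal frame on $U_i$, put
$t(x,v)=F_{\bar x}\{\sum_jv_je_j(\bar x)\}$. Then \eqref{EQ:Cell} follows from
$\sigma(F)\le s$, and Proposition~\ref{PROP:Cell} applies to the cell.

By \eqref{EQ:Correlation}, features from different cells of a block have inner
product at most $1/2$, and hence distance at least one. Set
\[
 \delta=\frac{2\sqrt d}{u^3},\qquad
 u'=\frac{u+\sqrt\delta\,u^{1/4}}{\sqrt{1-\delta}}=u+O(u^{-5/4}),
\]
so that $\oP(u')\sim\oP(u)$. Lemma~\ref{LEM:Separated} and
Proposition~\ref{PROP:Cell} give, uniformly over blocks,
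\[
 \W(u'T_{\mathcal B})\ge\{1-o(1)\}\,u^{4d}
 \Big(\frac{D-2\sqrt d}{D+4\sqrt d}\Big)^d\kappa_d(\theta u)^{2d-1}.
\]
The right side is $O(u^{6d-1})$. Apply Lemma~\ref{LEM:Tail} with $m=6d$ and sum
over the blocks:
\begin{equation}\label{EQ:SumBlocks}
 \sum_{\mathcal B}\Pp(M_{T_{\mathcal B}}>u')
 \ge\{1-o(1)\}\,\theta^{2d}
 \Big(\frac{D-2\sqrt d}{D+4\sqrt d}\Big)^d\Lambda(s,u).
\end{equation}

\emph{Step 3: all blocks.} For small $s$, locations belonging to different
blocks are at distance at least $u^3s$. Within one $U_i$ this holds because
$\psi_i$ is $1$-Lipschitz, and different $U_i$ are a fixed distance apart. By
\eqref{EQ:Correlation}, features from different blocks have inner product at
most $\delta$.

Let $\xi$ and the vectors $g_{\mathcal B}$ be independent standard Gaussians.
The field
\[
 \sqrt{1-\delta}\,\inner{g_{\mathcal B}}t+\sqrt\delta\,\xi,
 \qquad t\in T_{\mathcal B},
\]
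has unit variance. Its covariance is $(1-\delta)\inner t{t'}+\delta$ within a
block and $\delta$ across blocks, so it is always at least $\inner t{t'}$.
Slepian's inequality therefore gives
\[
 \Pp(M_F\le u)\le\prod_{\mathcal B}\Pp(M_{T_{\mathcal B}}\le u')
 +\Pp(\xi<-u^{1/4})
 \le\exp\Big\{-\sum_{\mathcal B}\Pp(M_{T_{\mathcal B}}>u')\Big\}+o(1).
\]
Insert \eqref{EQ:SumBlocks}, let $s\downarrow0$, and then let $D\to\infty$ and
$\theta\uparrow1$. This proves \eqref{EQ:Goal}.

\emph{Step 4: attainment.} Let $K$ be admissible. Insert
\eqref{EQ:KernelFeature} into \eqref{EQ:Spread} and substitute
$q=\exp_x(hw)$. Uniformly in $x$ and $\norm w\le1$, we have
$\Theta_x(q)\to1$ and
\[
 p(q)\,C_h(x)^{-1/2}\Tau_{q\to x}\Sigma(q)\Tau_{x\to q}C_h(x)^{-1/2}
 \longrightarrow R(K)^{-1}I.
\]
Hence $\sigma(F_h)/h\to\tau_K$. With $h=\theta s/\tau_K$, the field $F_h$ has
spread at most $s$ for small $s$. By \eqref{EQ:Source} and \eqref{EQ:Scaling},
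\[
 \Pp\{M_{F_h}\le\beta_s(1/8)+z/a_s\}\longrightarrow
 \exp\big\{-(8c_K\tau_K^2/\theta^2)^{d/2}e^{-z}\big\}.
\]
The kernels $K_\ell(w)\propto e^{-\ell^2\norm w^2/4}(1-\norm w^2)_+^5$ are
admissible. After rescaling $w$ by $\ell$, dominated convergence gives
$\ell^2\tau_{K_\ell}^2\to1$ and $c_{K_\ell}/\ell^2\to1/8$ as $\ell\to\infty$.
Letting $\ell\to\infty$ and $\theta\uparrow1$ gives the lower limit that
matches \eqref{EQ:Goal}. The statement about critical values follows by taking
$z$ slightly below and slightly above $q_{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:Kernel}]
Step~4 showed that $\sigma(F_h)/h\to\tau_K$. By \eqref{EQ:Source},
$c_{1-\alpha}(F_h)=\beta_h(c_K)+\{q_{1-\alpha}+o(1)\}/a_h$. Subtract the
expansion in Theorem~\ref{THM:Gumbel} at $s=\sigma(F_h)$ and use
\eqref{EQ:Scaling}, which holds locally uniformly in $\tau$. The limit is
nonnegative, so $8c_K\tau_K^2\ge1$. The kernels $K_\ell$ show that the infimum
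is one.
\end{proof}

\subsection{Proof of Proposition~\ref{PROP:Counter}}

\begin{proof}
Let $x_1,\ldots,x_m$ be a maximal $s/4$-separated set in $\M$, so that
$m\asymp s^{-d}$. Let $J_1,\ldots,J_m$ be the corresponding Voronoi partition.
Take $\nu=\Vol$ and define isometries $E_j:T_{x_j}\M\to\Hh$ by
\[
 (E_jw)(q)=\Vol(J_j)^{-1/2}\,\mathbf 1_{J_j}(q)\,\Tau_{x_j\to q}w.
\]
Their ranges are orthogonal. Put $F_x=\sum_j\pi_j(x)E_j\Tau_{x\to x_j}$. For
the first family, take $\pi_j=\mathbf 1_{J_j}$. For the second, let $(\pi_j)$ be
a continuous partition of unity subordinate to the balls $B(x_j,s/2)$, which
have bounded overlap.

In both cases $F_xv$ is supported within distance $s$ of $x$, and
$\norm{F_xv}^2=\norm v_x^2\sum_j\pi_j(x)^2$. This gives the stated norm
properties. For a unit vector $v$, $\G(F_xv)$ is a convex combination of
variables $\G(E_jw_j)$ with $\norm{w_j}=1$. Thus $M_F$ is at most the maximum of
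$m$ independent $\chi_d$ variables. Since
$\Pp(\chi_d>u)\asymp u^{d-2}e^{-u^2/2}$, the $(1-\alpha)$ quantile of that
maximum is $a_s+\{(d/2-1)\log\log(1/s)+O(1)\}/a_s$.
\end{proof}

\end{document}
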